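\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\SigHat}{\widehat{\Sigma}}
\newcommand{\as}{\xrightarrow{a.s.}}

\title{An Elementary Proof of Optimal Shrinkage in the Semicircle Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Donoho and Feldman found optimal eigenvalue shrinkers, under 15 loss functions, for the Gaussian spiked covariance model with $p\to\infty$ and $p/n\to0$. The hard step in their theorem is to confine all non-outlying eigenvalues to within $p^{-2/3+\varepsilon}$ of the bulk, even when several spikes are exactly critical. They obtain this from an isotropic local law.

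We give a short proof of the theorem that takes no random matrix theorem as input. The edge bound comes from the Cauchy--Schwarz inequality, applied to a bidiagonal matrix with weights supplied by a reflected random walk. The outlying eigenvalues and their eigenvectors come from a geometric series. The proof gives almost sure convergence for every fixed number of spikes and every rate at which $p/n\to0$.
\end{abstract}

\section{Introduction}

Let $S=\frac1n\sum_{i=1}^n x_ix_i'$ be the empirical covariance of $n$ independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^p$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and orthonormal eigenvectors $v_1,\dots,v_p$. In Johnstone's {\it spiked model} \cite{J01},
\begin{equation}\label{model}
\Sigma=I+\sum_{i=1}^r(\ell_i-1)u_iu_i'\,,
\end{equation}
where $r\ge1$ is fixed and $u_1,\dots,u_r$ are orthonormal. When $\gamma_n=p/n$ has a positive limit, the leading eigenvalues of $S$ are biased and its leading eigenvectors are inconsistent, with a phase transition at $\ell_i=1+\sqrt{\gamma_n}$. This was shown by Baik, Ben Arous, and P\'ech\'e \cite{BBP}, Baik and Silverstein \cite{BS}, and Paul \cite{P07}. Donoho, Gavish, and Johnstone \cite{DGJ} determined how best to correct for these effects by shrinking eigenvalues.

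\subsection{Shrinkage Estimation as $\gamma_n\to0$}

Donoho and Feldman \cite{DF} showed that shrinkage still pays when $\gamma_n\to0$, provided spikes and losses are measured in units of $\sqrt{\gamma_n}$. Their main result, Theorem 3.4 of \cite{DF}, gives an asymptotically optimal rule for each of 15 losses. That theorem is our subject, and it appears below as Theorem \ref{main}.

Its proof in \cite{DF} applies Rouch\'e's theorem to a Schur complement of $S$. Three random matrix theorems enter: the semicircle law of Bai and Yin \cite{BY}, the largest-eigenvalue limit of Chen and Pan \cite{CP}, and the isotropic local law of Bloemendal et al.\ \cite{BEKYY}. The last is needed because the optimal rule for the operator norm jumps at a threshold only $p^{-2/3+\varepsilon}$ above the normalized bulk edge. The required spectral facts can also be drawn from \cite{BKYY}, which rests on the same local law. Both \cite{BEKYY} and \cite{BKYY} are stated for $n$ polynomially bounded in $p$; it is noted in \cite{DF} that their arguments extend.

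\subsection{Bidiagonal Models}

We use instead the reduction of a Gaussian matrix to bidiagonal form, due to Silverstein \cite{Sil}; see also Trotter \cite{Tr} and Dumitriu and Edelman \cite{DE}. Bloemendal and Vir\'ag \cite{BV1} observed that a single spike changes just one entry of this form, and they found the limiting edge distribution for arbitrary $n,p\to\infty$. For several spikes they passed to band matrices \cite{BV2}. The Jacobi matrices of spiked models are also studied by Noiry and Rouault \cite{NR} and by Abi Younes, Ding, and Trogdon \cite{ADT}.

The closest predecessor of our edge bound is that of Ledoux and Rider \cite{LR}. They prove sharper tail bounds for the model without spikes, by summation by parts against moving averages of the noise. Peng \cite{Peng} treats spiked models using Gaussian comparison, nets in the spike coordinates, and approximate eigenvectors. We also use the last two devices. Peng's bounds resolve the normalized edge only to about $p^{-1/2}$, which is too coarse here.

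\subsection{Our Contributions}

The optimal rules are those of \cite{DF}, and the reduction of losses to $2\times2$ matrices is the method of \cite{DGJ}. Our contribution is the proof of the spectral input, Lemma \ref{spec}, in three steps.
\begin{enumerate}
\item {\it One critical spike.} A weighted Cauchy--Schwarz inequality, that is, a Schur test, bounds the top eigenvalue. We choose the weights by Lindley's recursion from queueing theory \cite{Lin}. It serves as a piecewise linear substitute for the Riccati equation of Ram\'irez, Rider, and Vir\'ag \cite{RRV}, and Markov's inequality suffices to control it.
\item {\it Several critical spikes.} The quadratic form of a projection is a maximum of rank-one forms. A union bound therefore extends the first step to any fixed rank, without band matrices.
\item {\it Outliers.} Each supercritical spike has an approximate eigenvector with geometrically decaying coordinates. The edge bound leaves no room for other outliers, so these vectors are close to true eigenvectors.
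\end{enumerate}
Beyond basic linear algebra and probability, we quote only the concentration of the length of a Gaussian vector, stated in (\ref{conc}).

\section{Covariance Estimation as $\gamma_n\to0$}

\subsection{The Variable-Spike Limit}

Write $h=\sqrt{\gamma_n}$. We assume throughout the following framework, which is Definition 3.1 of \cite{DF}.

\begin{definition}\label{frame}
A sequence of models (\ref{model}), indexed by $p$, is {\it critically scaled} if:
\begin{itemize}
\item $n=n_p$ and $\gamma_n=p/n\to0$ as $p\to\infty$.
\item $\ell_i=1+(\theta_i+o(1))h$, for constants $\theta_1>\dots>\theta_m>1\ge\theta_{m+1}\ge\dots\ge\theta_r\ge0$, where $0\le m\le r$.
\item For $i>m$, eventually $\ell_i\le1+h$.
\end{itemize}
The datasets for different $p$ may have any joint distribution.
\end{definition}

The normalized eigenvalues are $\mu_j=(\lambda_j-1-\gamma_n)/h$. Define
\[
\mu(\theta)=\begin{cases}\theta+1/\theta&\theta>1\\2&\theta\le1\end{cases}\,,\qquad
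s(\theta)=\begin{cases}1/\theta&\theta>1\\1&\theta\le1\end{cases}\,,\qquad
c(\theta)=\sqrt{1-s^2(\theta)}\,.
\]

\begin{lemma}\label{spec}
Almost surely, for all large $p$,
\begin{equation}\label{edge}
\mu_{m+1}\le2+35\,p^{-2/3}\log^2p\,.
\end{equation}
Moreover, for $1\le i,j\le r$,
\begin{align}
\mu_i&\as\mu(\theta_i)\,,\label{vals}\\
|\langle u_i,v_j\rangle|&\as\delta_{ij}\,c(\theta_i)\,.\label{vecs}
\end{align}
\end{lemma}

This is Lemma 3.1 of \cite{DF}, with the factor $p^\varepsilon$ in the edge bound improved to $35\log^2p$. We prove it in Appendix \ref{app}.

\subsection{Asymptotic Loss}

A rule $\eta=\eta_n$ defines the rank-aware estimator
\[
\SigHat_\eta=I+\sum_{i=1}^r(\eta(\lambda_i)-1)v_iv_i'\,.
\]
For $\star\in\{F,O,N\}$, let $\|\cdot\|_\star$ be the Frobenius, operator, or nuclear norm. The 15 losses are $L_{\star,k}(A,B)=\|\Delta_k\|_\star$, where
\[
\Delta_1=A-B,\quad\Delta_2=A^{-1}-B^{-1},\quad\Delta_3=A^{-1}B-I,\quad\Delta_4=B^{-1}A-I,\quad\Delta_5=A^{-1/2}BA^{-1/2}-I\,.
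\]

\begin{definition}
A rule has {\it descriptors} $(\eta_i)_{i=1}^r\in\mathbb R^r$ if $(\eta(\lambda_i)-1)/h\as\eta_i$ for each $i\le r$.
\end{definition}

For $\theta\ge0$ and $\eta\in\mathbb R$, with $c=c(\theta)$ and $s=s(\theta)$, put
\[
D(\theta,\eta)=\begin{bmatrix}\theta&0\\0&0\end{bmatrix}-\eta\begin{bmatrix}c^2&cs\\cs&s^2\end{bmatrix}.
\]

\begin{lemma}\label{loss}
If $\eta$ has descriptors $(\eta_i)_{i=1}^r$, then for every $\star$ and $k$,
\[
h^{-1}L_{\star,k}(\Sigma,\SigHat_\eta)\as\Big\|\bigoplus_{i=1}^rD(\theta_i,\eta_i)\Big\|_\star\,.
\]
\end{lemma}

\begin{proof}
Each $\Delta_k$ equals $\pm C_1(A-B)C_2$ with $C_1,C_2\in\{I,A^{-1},A^{-1/2},B^{-1}\}$. For $A=\Sigma$ and $B=\SigHat_\eta$, these factors and their inverses have operator norms tending to one. Hence $L_{\star,k}=(1+o(1))L_{\star,1}$.

Choose signs so that $\langle u_i,v_i\rangle\ge0$, and let $Z=[u_1,v_1,\dots,u_r,v_r]$. Then $(\Sigma-\SigHat_\eta)/h=ZHZ'$ with $H\to\mathrm{diag}(\theta_1,-\eta_1,\dots,\theta_r,-\eta_r)$. The nonzero eigenvalues of $ZHZ'$ are those of $(Z'Z)^{1/2}H(Z'Z)^{1/2}$, so its norms are continuous functions of $H$ and $Z'Z$. By (\ref{vecs}), $Z'Z$ tends to the Gram matrix of the pairs $(1,0)$, $(c(\theta_i),s(\theta_i))$ placed in $r$ orthogonal planes. For these vectors and the limiting $H$, the matrix $ZHZ'$ is the stated direct sum.
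\end{proof}

\subsection{Optimal Asymptotic Loss}

\begin{definition}
The {\it formally optimal loss} is $\cL_\star(\theta)=\min_{\eta\in\mathbb R}\|D(\theta,\eta)\|_\star$.
\end{definition}

\begin{lemma}\label{opt}
The minimum is attained at $\eta_\star(\theta)$, where $\eta_\star(0)=0$ and, for $\theta>0$,
\[
\eta_F(\theta)=(\theta-1/\theta)_+\,,\qquad\eta_O(\theta)=\theta\,1_{\{\theta>1\}}\,,\qquad\eta_N(\theta)=(\theta-2/\theta)_+\,.
\]
For $\star\in\{F,N\}$ the minimizer is unique. If $\eta_\star(\theta)=0$ then $\cL_\star(\theta)=\theta$. Otherwise,
\[
\cL_F(\theta)=\sqrt{2-\theta^{-2}}\,,\qquad\cL_O(\theta)=1\,,\qquad\cL_N(\theta)=2\sqrt{1-\theta^{-2}}\,.
\]
\end{lemma}

\begin{proof}
The matrix $D=D(\theta,\eta)$ has trace $\theta-\eta$ and determinant $-\theta\eta s^2$. Thus
\[
\|D\|_F^2=(\theta-\eta)^2+2\theta\eta s^2=(\eta-\theta c^2)^2+\theta^2(1-c^4)\,.
\]
If $\eta<0$, then $D\succeq0$ and $\|D\|_N=\theta-\eta$, which exceeds the value at $\eta=0$. If $\eta\ge0$, then $\det D\le0$ and
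\[
\|D\|_N^2=(\theta-\eta)^2+4\theta\eta s^2=\big(\eta-\theta(1-2s^2)\big)^2+4\theta^2s^2c^2\,.
\]
This settles $F$ and $N$. Applying $D$ to the unit vector $(s,-c)'$ shows that $\|D\|_O\ge\theta s$. Equality holds at $\eta=\theta$, where the eigenvalues are $\pm\theta s$. When $\theta\le1$, it also holds at $\eta=0$.
\end{proof}

\subsection{Asymptotic Optimality and Unique Admissibility}

Let $\hat\theta(\mu)=(\mu+\sqrt{\mu^2-4})/2$ for $\mu>2$, and $\hat\theta(\mu)=1$ otherwise. This function is continuous, and $\hat\theta(\mu(\theta))=\max(\theta,1)$.

\begin{theorem}[Donoho and Feldman \cite{DF}]\label{main}
Fix $0<\varepsilon<2/3$. With $\mu=(\lambda-1-\gamma_n)/h$, define
\begin{align*}
\eta^*(\lambda|\star)&=1+h\,\eta_\star(\hat\theta(\mu))\,,\qquad\star\in\{F,N\}\,,\\
\eta^*(\lambda|O)&=1+h\,\hat\theta(\mu)\,1_{\{\mu>2+p^{-2/3+\varepsilon}\}}\,.
\end{align*}
These rules are everywhere asymptotically optimal: for every critically scaled sequence and $1\le k\le5$,
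\[
h^{-1}L_{\star,k}\big(\Sigma,\SigHat_{\eta^*(\cdot|\star)}\big)\as
\begin{cases}
\big(\sum_{i=1}^r\cL_F(\theta_i)^2\big)^{1/2}&\star=F\\[2pt]
\max_{i\le r}\cL_O(\theta_i)&\star=O\\[2pt]
\sum_{i=1}^r\cL_N(\theta_i)&\star=N
\end{cases}\,.
\]
\end{theorem}

The restriction $\varepsilon<2/3$ is tacit in \cite{DF} and cannot be dropped. Without it the threshold is at least $3$, so a single spike with $\theta_1=2$ and $\mu_1\to5/2$ is discarded, at loss $2$ rather than $1$.

\begin{proof}
By Lemmas \ref{loss} and \ref{opt}, we need only check that $\eta^*(\cdot|\star)$ has descriptors $\eta_\star(\theta_i)$. By (\ref{vals}), $\hat\theta(\mu_i)\to\max(\theta_i,1)$ almost surely. This proves the claim for $F$ and $N$, because $\eta_F$ and $\eta_N$ are continuous and vanish on $[0,1]$. For $O$, the threshold tends to $2$, so the indicator is eventually one when $i\le m$. By (\ref{edge}), it is eventually zero when $i>m$.
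\end{proof}

\begin{corollary}
No rule possessing descriptors has smaller limiting loss than $\eta^*(\cdot|\star)$. For $\star\in\{F,N\}$, its limiting loss is strictly larger whenever its descriptors differ from those of $\eta^*(\cdot|\star)$.
\end{corollary}

\begin{proof}
The limit in Lemma \ref{loss} is nondecreasing in the norm of each block, and strictly increasing for $F$ and $N$. Apply Lemma \ref{opt} to each block.
\end{proof}

\section{Conclusion}

Optimal shrinkage as $\gamma_n\to0$ rests on two features of the bidiagonal model. Its first few entries are asymptotically deterministic, which fixes the outliers and the eigenvector angles. The fluctuations of all its entries can be absorbed into Cauchy--Schwarz weights, which bounds the edge. Both arguments have errors controlled by $p$ alone once $\gamma_n$ is small, so the rate at which $\gamma_n$ vanishes plays no role.

\appendix

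\section{Proof of Lemma \ref{spec}}\label{app}

Write $S=\Sigma^{1/2}GG'\Sigma^{1/2}/n$, where $G$ is a $p\times n$ matrix of independent standard Gaussians. We take $p$ large, so that $n\ge p$, and put
\[
\sigma=\sqrt n+\sqrt p=\sqrt n\,(1+h)\,.
\]
Euclidean length is denoted by $|\cdot|$. The length $\chi_d$ of a standard Gaussian vector in $\mathbb R^d$ satisfies
\begin{equation}\label{conc}
\E\,e^{\tau(\chi_d-\E\chi_d)}\le e^{\tau^2/2}\,,\qquad\tau\in\mathbb R\,;
\end{equation}
see Theorem 5.5 of \cite{BLM}. In particular $\mathrm{Var}\,\chi_d\le1$, so $\sqrt d-1\le\E\chi_d\le\sqrt d$ and
\begin{equation}\label{tail}
\Prob\big(|\chi_d-\sqrt d|>1+x\big)\le2e^{-x^2/2}\,,\qquad x\ge0\,.
\end{equation}
We first recall the classical reduction \cite{Sil,BV1}, with its proof.

\begin{lemma}\label{bidiag}
For each fixed unit vector $u$, there is a random orthogonal matrix $Q=[q_1,\dots,q_p]$ with $q_1=u$ and $Q'GG'Q=BB'$. Here $B$ is lower bidiagonal, with independent entries
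\[
a_k=B_{kk}\sim\chi_{n-k+1}\,,\qquad b_k=B_{k+1,k}\sim\chi_{p-k}\,.
\]
For $k\ge2$, the vector $q_k$ is uniformly distributed on the unit sphere of $u^\perp$.
\end{lemma}

\begin{proof}
By orthogonal invariance, take $u=e_1$. Transform the columns of $G$ orthogonally so that the first row becomes $(a_1,0,\dots,0)$. Then transform rows $2,\dots,p$ so that the first column becomes $(a_1,b_1,0,\dots,0)'$. Each transformation depends only on the vector being reduced. The lower right $(p-1)\times(n-1)$ block is therefore standard Gaussian and independent of $a_1,b_1$. Repeating the procedure on this block produces $B$, followed by zero columns.

Since $BB'$ is tridiagonal with positive off-diagonal entries, $q_1,q_2,\dots$ is the Gram--Schmidt orthonormalization of $u,GG'u,(GG')^2u,\dots$. If $U$ is orthogonal and $Uu=u$, replacing $G$ by $UG$ thus replaces $q_k$ by $Uq_k$. This gives the last claim.
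\end{proof}

The next lemma is the main step. To see the idea, suppose that $a_k=\sqrt n$ and $b_k=\sqrt p$ exactly. Then $(a_kx_k+b_kx_{k+1})^2\le\sigma(\sqrt n\,x_k^2+\sqrt p\,x_{k+1}^2)$. On summing the brackets over $k$, every coordinate receives weight $\sigma$ except the first, which receives $\sqrt n$. The spare factor $\sigma/\sqrt n=1+h$ is precisely a critical spike. To handle the noise, we pass a little weight from each term to its neighbor.

\begin{lemma}\label{one}
Let $R=p^{1/6}\log p$ and $t=R^2/\sqrt p$. For all large $p$, all $n\ge p$, and every fixed unit vector $u$,
\[
\Prob\Big(\|G'(I+huu')G\|_O>\sigma(\sigma+17t)\Big)\le p^2e^{-(\log p)^3/4}+4p\,e^{-(R-1)^2/2}\,.
\]
\end{lemma}

\begin{proof}
The norm is the maximum of $|G'(I+huu')^{1/2}z|^2$ over unit vectors $z$. Substituting $x=Q'(I+huu')^{1/2}z$ and setting $x_{p+1}=b_p=0$, it equals
\begin{equation}\label{var}
\max\Big\{\sum_{k=1}^p(a_kx_k+b_kx_{k+1})^2\;:\;\sqrt n\,x_1^2+\sigma\sum_{k=2}^px_k^2=\sigma\Big\}\,.
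\end{equation}
The maximum is attained with all $x_k\ge0$, so it is nondecreasing in each $a_k$ and $b_k$. By adding independent chi-square variables to their squares, we may assume that $a_k\sim\chi_n$ and $b_k\sim\chi_p$ for all $k\le p$.

Define a reflected random walk by
\[
\xi_k=2(a_k+b_k-\sigma)\,,\qquad y_0=0\,,\qquad y_k=(y_{k-1}+\xi_k-t)_+\,.
\]
By (\ref{conc}), $\E e^{\tau\xi_k}\le e^{4\tau^2}$ for $\tau\ge0$, and hence $\E e^{t(\xi_k-t)/4}\le1$. Each nonzero $y_k$ equals one of the at most $p^2$ sums $\sum_{l=j}^k(\xi_l-t)$. By Markov's inequality, each such sum exceeds $R$ with probability at most $e^{-tR/4}=e^{-(\log p)^3/4}$. Together with (\ref{tail}), this shows that, outside an event of the stated probability,
\[
y_k\le R\,,\qquad|a_k-\sqrt n|\le R\,,\qquad|b_k-\sqrt p|\le R\,,\qquad1\le k\le p\,.
\]

Assume these bounds, and take the weights $\alpha_k=\sqrt n-y_{k-1}$ and $\beta_k=\sqrt p+y_k$. Both are at least $\sqrt p/2$ for large $p$. By Cauchy--Schwarz,
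\begin{equation}\label{cs}
(a_kx_k+b_kx_{k+1})^2\le\Big(\frac{a_k^2}{\alpha_k}+\frac{b_k^2}{\beta_k}\Big)\big(\alpha_kx_k^2+\beta_kx_{k+1}^2\big)\,.
\end{equation}
Since $\alpha_1=\sqrt n$ and $\alpha_{k+1}+\beta_k=\sigma$, the second factors sum to $\sigma$ under the constraint in (\ref{var}). For the first factor, apply the identity $a^2/\alpha=2a-\alpha+(a-\alpha)^2/\alpha$ to both terms. Each remainder is at most $(2R)^2/(\sqrt p/2)=8t$, so
\[
\frac{a_k^2}{\alpha_k}+\frac{b_k^2}{\beta_k}\le\sigma+(\xi_k+y_{k-1}-y_k)+16t\le\sigma+17t\,.
\]
Summing (\ref{cs}) over $k$ completes the proof.
\end{proof}

\begin{proof}[Proof of (\ref{edge})]
Let $P$ be the projection onto the span of $u_1,\dots,u_r$. For large $p$, we have $\Sigma\preceq I+hP+\sum_{i\le m}(\ell_i-1)u_iu_i'$. The nonzero eigenvalues of $nS$ are those of $G'\Sigma G$, so the min-max principle gives
\[
n\lambda_{m+1}\le\|G'(I+hP)G\|_O\,.
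\]
By the usual volume bound, the unit sphere of the range of $P$ has a $p^{-1/2}$-net $\mathcal U$ with at most $(3\sqrt p)^r$ points. For any $z\in\mathbb R^p$, some $u\in\mathcal U$ satisfies $\langle u,z\rangle\ge(1-\frac1{2p})|Pz|$, and hence $|Pz|^2\le\langle u,z\rangle^2+|z|^2/p$. Therefore
\[
z'(I+hP)z\le(1+h/p)\max_{u\in\mathcal U}z'(I+huu')z\,.
\]
Apply this to $z=Gw$ with $|w|=1$. The probability in Lemma \ref{one} remains summable in $p$ after multiplication by $(3\sqrt p)^r$. By the Borel--Cantelli lemma, almost surely eventually, $n\lambda_{m+1}\le(1+h/p)\,\sigma(\sigma+17t)$. Since $h/p=1/\sqrt{np}$ and $\sigma\le2\sqrt n$, it follows that, for large $p$,
\[
\mu_{m+1}-2=\frac{n\lambda_{m+1}-\sigma^2}{\sqrt{np}}\le\frac4p+34\Big(1+\frac1p\Big)\frac t{\sqrt p}\le35\,p^{-2/3}\log^2p\,.\qedhere
\]
\end{proof}

For the remaining claims, let $M=(S-(1+\gamma_n)I)/h$, which has eigenpairs $(\mu_j,v_j)$. In vector identities, $o(1)$ denotes a vector whose length tends to zero.

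\begin{lemma}\label{rec}
Fix $i\le r$, apply Lemma \ref{bidiag} with $u=u_i$, and set $q_0=\theta_iq_1$. Almost surely, for every fixed $k\ge1$,
\begin{equation}\label{three}
Mq_k=q_{k-1}+q_{k+1}+o(1)\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $W=(GG'-nI)/\sqrt{np}$. By (\ref{tail}) and Borel--Cantelli, almost surely $a_k=\sqrt n+O(\log p)$ and $b_k=\sqrt p+O(\log p)$ for each fixed $k\ge1$. With $b_0=0$, the diagonal and off-diagonal entries of the tridiagonal matrix $Q'WQ$ therefore satisfy
\[
\frac{a_k^2-n+b_{k-1}^2}{\sqrt{np}}=O\Big(\frac{\log p}{\sqrt p}+h\Big)\to0\,,\qquad\frac{a_kb_k}{\sqrt{np}}\to1\,.
\]
Thus $Wq_1=q_2+o(1)$, and $Wq_k=q_{k-1}+q_{k+1}+o(1)$ for $k\ge2$.

Applied to each spike in turn, this gives $|Wu_j|\to1$ for all $j\le r$. Hence $\|W(\Sigma^{1/2}-I)\|_O\le\sum_j|\sqrt{\ell_j}-1|\,|Wu_j|\to0$. It follows that, up to an error vanishing in operator norm,
\[
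M=\Sigma^{1/2}W\Sigma^{1/2}+\frac{\Sigma-I}h-hI=W+\sum_{j=1}^r\theta_ju_ju_j'+o(1)\,.
\]
The sum maps $q_1$ to $q_0$. For $k\ge2$ it maps $q_k$ to $o(1)$ almost surely. Indeed, $\langle u_i,q_k\rangle=0$, while for $j\ne i$ the uniformity of $q_k$ gives $\E\langle u_j,q_k\rangle^4=3/(p^2-1)$, which is summable in $p$.
\end{proof}

From now on we fix an outcome for which (\ref{edge}) holds and (\ref{three}) holds for every $i$ and $k$. The rest of the argument is deterministic.

\begin{proof}[Proof of (\ref{vals})]
Let $i\le m$ and $\theta=\theta_i$. In the basis attached to $u_i$, put $w_i=\sum_{k=1}^K\theta^{1-k}q_k$. For fixed $K$, the relations (\ref{three}) telescope to
\[
(M-\mu(\theta)I)\,w_i=\theta^{1-K}q_{K+1}-\theta^{-K}q_K+o(1)\,.
\]
Letting $K=K_p\to\infty$ slowly enough, we obtain
\begin{equation}\label{quasi}
|(M-\mu(\theta_i)I)\,w_i|\to0\,,\qquad\langle u_i,w_i\rangle=1\,,\qquad|w_i|^2\to\frac1{1-\theta_i^{-2}}=\frac1{c^2(\theta_i)}\,.
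\end{equation}
So $M$ has an eigenvalue within $o(1)$ of each of the $m$ distinct numbers $\mu(\theta_1)>\dots>\mu(\theta_m)>2$. By (\ref{edge}), these eigenvalues can only be $\mu_1,\dots,\mu_m$, in that order.

For $m<i\le r$, (\ref{edge}) gives $\limsup\mu_i\le2$. For the lower bound, fix $K\ge r$ and use the basis attached to $u_1$. By (\ref{three}), the compression of $M$ to the span of $q_2,\dots,q_{K+1}$ tends to the adjacency matrix of a path with $K$ vertices. By interlacing, $\liminf\mu_i\ge2\cos(i\pi/(K+1))$. Now let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of (\ref{vecs})]
Let $i\le m$. By (\ref{edge}) and (\ref{vals}), the eigenvalues $\mu_j$ with $j\ne i$ are eventually bounded away from $\mu(\theta_i)$. Expanding $w_i$ in the basis $(v_j)$, we see from (\ref{quasi}) that $w_i/|w_i|=\pm v_i+o(1)$. Hence $|\langle u_i,v_i\rangle|\to c(\theta_i)$.

It remains to show that all other overlaps vanish. Suppose that $\langle u_i,v_j\rangle\not\to0$ for some $i,j\le r$, and use the basis attached to $u_i$. Along a diagonal subsequence, $x_k=\lim\langle q_k,v_j\rangle$ exists for every $k\ge0$, with $x_1\ne0$. Bessel's inequality gives $\sum_{k\ge1}x_k^2\le1$. Taking the inner product of (\ref{three}) with $v_j$ gives
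\[
x_0=\theta_ix_1\,,\qquad x_{k-1}+x_{k+1}=\mu(\theta_j)\,x_k\,,\qquad k\ge1\,.
\]
By this recurrence, $x_k^2-x_{k-1}x_{k+1}$ does not depend on $k$. It tends to zero, so it is zero. Since $x_1\ne0$, it follows that $\theta_i\ne0$ and that $(x_k)$ is a geometric sequence with ratio $1/\theta_i$. Square summability forces $\theta_i>1$, and the recurrence then reads $\mu(\theta_j)=\theta_i+1/\theta_i$. The supercritical parameters are distinct, so $j=i\le m$.
\end{proof}

\end{document}
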